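# On the Dimension Threshold of a Random Forest Algorithm with Assignation of Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many variables can be handled by the random forest of Gómez-Méndez and Joly, which assigns missing entries so as to maximize the CART criterion. We consider uniform inputs, Gaussian noise and entries missing independently at a fixed rate $c$. Complete observations disappear at the dimension $p^\star=\log n/\log(1/(1-c))$. For responses rounded to a grid whose mesh vanishes subpolynomially, we prove that $p^\star$ is a sharp threshold. If $p\le(1-\eta)p^\star$, a suitably tuned forest is consistent for sparse additive Lipschitz functions. If $p\ge(1+\eta)p^\star$ and the range of the regression function is at most a small constant times the noise level, the forest collapses to a constant. The collapse holds for every stopping rule, under mild conditions on the growth of $p$, the minimum leaf size and the number of candidate directions. For unrounded responses we prove it when $p\ge2p^\star$. In contrast, depth-limited trees that keep the missing entries together remain consistent in the sparse additive model as long as $\log p\le n^{o(1)}$.

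## 1 Introduction

Random forests (Breiman, 2001) owe part of their success to their tolerance of irrelevant variables. Scornet et al. (2015) proved their consistency for additive models in fixed dimension. Chi et al. (2022) and Klusowski and Tian (2024) obtained guarantees for trees and forests in high dimension. On the negative side, Tan et al. (2024) showed that, with binary inputs, greedy trees need exponentially many observations when some relevant variables cannot be detected marginally. All these results concern complete data.

Trees can also process incomplete records directly. Missing Incorporated in Attributes (MIA), introduced by Twala et al. (2008) and studied by Josse et al. (2019), sends all the observations missing the split variable to the same child. Gómez-Méndez and Joly (2020) proposed a larger search, in which each of these observations may go to either child and the CART criterion is maximized over all such assignations. They state a consistency theorem in fixed dimension, for additive models with entries missing completely at random (MCAR). They also report good simulation results in dimension five (see also Gómez-Méndez and Joly, 2021).

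The purpose of the method is to learn from incomplete records. Consistency in fixed dimension cannot tell whether it does so, since deleting those records is consistent too. The two possibilities separate when the dimension grows and complete records become rare. In linear and logistic regression, estimators that do not depend on complete records are known (Loh and Wainwright, 2012; Ray Choudhury et al., 2026). It is also known that treating missing values as free parameters can bias likelihood methods (Little and Rubin, 1983). To our knowledge, no result in growing dimension, positive or negative, was available for the assignation forest.

We answer the question for uniform inputs, Gaussian noise and independent MCAR entries. For finitely recorded responses and a fixed, sufficiently weak sparse additive signal, the forest needs $(1-c)^{-(1+o(1))p}$ observations. This is the sample size at which complete records start to appear. With exponentially fewer observations the forest does no better than a constant, even for a linear function of one variable. On the same data, MIA with a depth limit remains consistent in dimensions as large as $\exp(n^{o(1)})$. Optimizing the assignation therefore has an exponential cost.

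Section 2 describes the algorithm and Section 3 states the threshold theorem, which is proved in Section 4. Section 5 contains the comparison with MIA.

## 2 Random Forests: Assigning the Missing Entries

Each tree is built on a subsample drawn without replacement. Only the size of this subsample matters below, and we denote it by $n$. An observation consists of a response $Y_i$, a vector $\mathbf X_i\in[0,1]^p$ and indicators $\mathbf M_i^{(h)}$, equal to $1$ when $\mathbf X_i^{(h)}$ is missing. It is *complete* if no entry is missing.

**The CART criterion with assignation.** A cell $A$ is a box $\prod_hA^{(h)}$ together with a set of $N(A)$ observations. A split consists of a cut $d=(h,z)$, with $z$ in the closure of $A^{(h)}$, and an assignation $w$. A point observed in direction $h$ goes left if $\mathbf X_i^{(h)}<z$ and right otherwise. A point missing in direction $h$ goes to the child prescribed by $w$. As in Gómez-Méndez and Joly (2020), a child may receive no observed point. The criterion is

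$$L_n(A,d,w)=\frac{N(A_L)N(A_R)}{N(A)^2}\,(\bar Y_{A_L}-\bar Y_{A_R})^2 .$$

A split is *admissible* if each child has at least $q_n$ points. At every cell, $\mathtt{mtry}$ candidate directions are drawn uniformly. An admissible split maximizing $L_n$ in those directions is then performed, with ties broken by any rule.

**Aggregation.** A cell is final when $N(A)\le\mathtt{nodesize}$, where $\mathtt{nodesize}\ge2q_n-1$. The tree estimate $m_n(\mathbf x)$ at a complete query $\mathbf x$ is the mean response of the final cell whose box contains $\mathbf x$. The forest $m_{M,n}$ is the average of $M$ such trees. We write $\|\cdot\|$ for the norm of $L^2([0,1]^p)$, and $\Delta(m,A)$ for the supremum of $|m(\mathbf x)-m(\mathbf x')|$ over a box $A$.

## 3 Main Result

### 3.1 Why a Threshold Appears

Sorting the missing entries by response decreases the variance even in an irrelevant direction. When the signal is weak, the best split leaves nearly all the observed points together. It uses the other child, whose volume is negligible, to discard a tail of the responses. These splits continue until only complete observations have large residuals. If there are enough complete observations, the tree then learns from them. If there are none, the responses in the main cell become almost equal before that cell has been divided.

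### 3.2 Hypotheses and Main Theorem

**Hypothesis 1 (H1).** The vector $\mathbf X$ is uniform on $[0,1]^p$, and $\varepsilon$ is an independent centered Gaussian variable with fixed variance $\sigma^2>0$. The response $Y$ is $m(\mathbf X)+\varepsilon$ rounded to the nearest multiple of $\delta_n\in[0,\sigma]$, where $\delta_n=0$ means no rounding. Moreover, $\log p\le n^{o(1)}$ and $q_n\le n^{o(1)}$.

**Hypothesis 2 (H2).** The $\mathbf M^{(h)}$ are independent Bernoulli variables with fixed parameter $c\in(0,1)$, independent of $(\mathbf X,\varepsilon)$.

**Hypothesis 3 (H3).** We have $m(\mathbf x)=\sum_{j=1}^sm_j(\mathbf x^{(j)})$, where $s$ and the Lipschitz functions $m_j$ are fixed.

**Hypothesis 4 (H4).** We have $\delta_n>0$, $\delta_n\to0$ and $\log(1/\delta_n)=o(\log n)$.

Set $\rho=1-c$ and $p^\star=\log n/\log(1/\rho)$. The expected number $n\rho^p$ of complete observations equals one at $p=p^\star$.

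**Theorem 1.** *Assume H1 and H2, and fix $\eta>0$. There is a constant $\kappa>0$, depending only on $c$, such that the following holds for any number $M$ of trees.*

*(a) Assume H3 and H4. Take $\mathtt{mtry}=p$, $q_n/\log^2n\to\infty$ and $\mathtt{nodesize}\le n^{o(1)}$. If $p\le(1-\eta)p^\star$, then*
$$\mathbb E\|m_{M,n}-m\|^2\to0 .$$

*(b) Let $m$ be any measurable function with $\Delta(m,[0,1]^p)\le\kappa\sigma$, and let $\mathtt{mtry}/\log(q_n\log n)\to\infty$. Suppose that*

*(i) H4 holds and $p\ge(1+\eta)p^\star$, or*

*(ii) $p\ge2p^\star$.*

*Then, for any rule used to stop or prune the trees,*
$$\mathbb E\Big\|m_{M,n}-\int m_{M,n}\Big\|^2\to0,\qquad\text{and so}\qquad\mathbb E\|m_{M,n}-m\|^2\ge\mathbb V[m(\mathbf X)]-o(1).$$

The tuning in (a) is allowed in (b). Hence, under H4, the threshold is exactly $p^\star$ for every nonconstant $m$ satisfying H3 and every fixed $\sigma\ge\Delta(m,[0,1]^p)/\kappa$. Part (b) also covers the usual choices $q_n=1$ and $\mathtt{mtry}=\lfloor p/3\rfloor$. Case (ii) allows unrounded responses, as in the model of Gómez-Méndez and Joly (2020). We do not use their theorem.

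## 4 Proof of Theorem 1

We rescale so that $\sigma=1$. In (b) we also translate the responses and the grid so that $|m|\le1$. Write $q=q_n$ and $R=3\sqrt{\log n}$, so that $\mathbb P[|Y|>R]\le n^{-4}$. We work on the event $\max_i|Y_i|\le R$. Inequalities hold for $n$ large enough, uniformly over the cells considered. Unless stated otherwise, constants $C$ depend only on $c$ and on a bound for $|m|$.

Let $g(y|\mathbf x)$ be the conditional density of $Y$, with respect to Lebesgue or counting measure. If $|m(\mathbf x)-m(\mathbf x')|\le\omega$, then $g(y|\mathbf x)/g(y|\mathbf x')\le e^{\omega(|y|+C)}$. Thus, for $|y|\le R$,

$$\frac{g(y|\mathbf x)}{g(y|\mathbf x')}\le G_0:=e^{CR}=n^{o(1)},\qquad\frac{g(y|\mathbf x)}{g(y|\mathbf x')}\le1+C\omega e^{|y|}\ \text{ if }\omega\le1.\tag{1}$$

Consider a cell $A$ with $N$ points, mean response $\mu$ and residuals $r_i=Y_i-\mu$. For a set $F$ of its points, define

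$$T(F)=\sum_{i\in F}r_i,\qquad D=\sum_{i\in A}|r_i|,\qquad E=\sum_{i\in A}r_i^2,\qquad\Gamma=N\max L_n,\qquad S=\sqrt{N\Gamma}.$$

The maximum is over the admissible splits in the candidate directions. The chosen split decreases the sum of squares by $\Gamma$, so $\Gamma\le E$. Let $O_h$ and $I_h$ be the sets of points of $A$ that are observed and missing in direction $h$. Let $\ell_h$ be the length of $A^{(h)}$.

**Windows.** We attach to each cell intervals $J_1,\dots,J_p$, called windows, which equal $[-R,R]$ at the root. Consider a split in direction $h$. If $\Gamma>0$ and both children have more than $q$ points, then the assignation compares $Y_i$ with a threshold (Technical Lemma 1 below), and we divide $J_h$ at that threshold. Otherwise, a child with the most points inherits $J_h$ and the other receives the empty window. The *region* $A^*$ is the event that $|Y|\le R$ and, for every $h$,

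$$\mathbf M^{(h)}=0,\ \mathbf X^{(h)}\in A^{(h)}\qquad\text{or}\qquad\mathbf M^{(h)}=1,\ Y\in J_h .$$

Given a number $K\le n^{o(1)}$, a cell is *regular* if its depth is at most $K$, it has more than $q$ points, and all its ancestors have $\Gamma>0$. By induction on the depth, the points of a regular cell lie in its region, and at most $Kq$ other sample points do.

The following lemma is used on both sides of the threshold. It gives conditions under which a split leaves the box almost intact.

**Lemma 1.** *The following holds on the event of Technical Lemma 2. Let a regular cell with $\Gamma>0$ be split in direction $h$, and put $f=\#O_h/N$. Let $\omega$ bound the change in $m$ when only the $h$-th coordinate varies, within $A^{(h)}$. Suppose that, for some $1\le Q\le n^{o(1)}$ and some fixed $\zeta>0$,*

$$\frac1f\le Q,\qquad\sum_{i\in A}e^{|Y_i|}\le QN,\qquad\sum_{i\in A}|r_i|e^{|Y_i|}\le QS,\qquad S\ge n^\zeta(1+\sqrt E).$$

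*There is a constant $\kappa_1\in(0,1]$, depending only on the bound for $|m|$, such that if $\omega Q^5\le\kappa_1$, then one child receives at most a fraction $n^{-\zeta+o(1)}$ of both the volume of $A$ and the points of $O_h$.*

Let $\mathcal C$ and $\mathcal I$ be the sets of complete and incomplete points of a cell. Put $N_{\mathcal C}=\#\mathcal C$ and $D_{\mathcal I}=\sum_{\mathcal I}|r_i|$. Given $\xi>0$, call a cell *large* if $\mathrm{Vol}(A)\ge n^{-\eta/2}$, and *settled* if $\Delta(m,A)\le\xi$ and $D_{\mathcal I}\le N_{\mathcal C}/\log n$.

**Proposition 1.** *Under the assumptions of (b), there is $\theta>0$ such that, with probability $1-o(1/\log n)$, the fully grown tree contains a cell with $\mathrm{Vol}(A)\ge1-n^{-\theta/7}$ and $E\le1/\log n$.*

**Proposition 2.** *Under the assumptions of (a), for every $\xi>0$, an independent uniform query lies in a large settled cell with probability $1-O(\log^{-2}n)$.*

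### 4.1 Proof of Lemma 1

A *side* in direction $h$ is a set of points that forms a child for some cut and assignation in that direction, admissible or not. Every subset of $I_h$ is a side. Put

$$\varphi(k)=S\sqrt{\frac kN\Big(1-\frac kN\Big)} .$$

Then $\varphi(k)\le\min(S/2,\sqrt{k\Gamma})$ and $\varphi''\le-2S/N^2$.

**Technical Lemma 1.** *Let $N\ge3q$ and let $h$ be a candidate direction.*

1. *Every side $F$ in direction $h$ satisfies $|T(F)|\le\varphi(\#F)+2Rq$. The term $2Rq$ can be omitted for admissible sides, and the chosen children satisfy $|T(F)|=\varphi(\#F)$. In particular, $\sum_{I_h}|r_i|\le S+4Rq$.*
2. *We have $\sum_{I_h}r_i^2\le\tau_0\Gamma$, where $\tau_0=128q(1+\log n)$.*
3. *If $\Gamma>0$ and both chosen children have more than $q$ points, the assignation compares $Y_i$ with a threshold.*

**Proof.** For a side of size $k$, we have $NL_n=NT(F)^2/(k(N-k))$. If the side is not admissible, it or its complement has fewer than $q$ points. Since $|r_i|\le2R$, this proves the first claim.

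For the second, take $F\subset I_h$ with $1\le k=\#F\le N/3$. The observed values are almost surely distinct. So there is a set $P$ of $q$ points, disjoint from $F$, such that $P$ and $P\cup F$ are admissible sides. Hence
$$|T(F)|\le\sqrt{q\Gamma}+\sqrt{(q+k)\Gamma}\le3\sqrt{qk\Gamma}.$$
Any subset of $I_h$ is a union of at most six such sets, so it satisfies $|T(F)|\le8\sqrt{qk\Gamma}$. The $k$-th largest positive residual in $I_h$ is therefore at most $8\sqrt{q\Gamma/k}$. We sum the squares and treat the negative residuals in the same way.

For the third, let $k$ be the size of the child with the higher mean. Moving one point of $I_h$ into or out of this child gives an admissible side. By strict concavity of $\varphi$, the points of $I_h$ inside it have $r_i>\varphi'(k)$, and the others have $r_i<\varphi'(k)$. ∎

The third claim sharpens the ordering remark of Gómez-Méndez and Joly (2020).

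A *part* $F$ of a cell is obtained by restricting $Y$ to an interval. In one direction $h$, we may also require $\mathbf M^{(h)}=1$, or require $\mathbf M^{(h)}=0$ with $\mathbf X^{(h)}$ in an interval. We write $F^*$ for the corresponding subset of the region. When $p\le K$, the set of complete observations in any box also counts as a part.

**Technical Lemma 2.** *There is $1\le\Lambda\le n^{o(1)}$ such that, with probability $1-O(1/n)$, every part $F$ of every regular cell satisfies*

$$|\#F-n\mathbb P[F^*]|\le\Lambda(1+\sqrt{\#F}),\qquad\#F\le2n\mathbb P[F^*]+\Lambda,\qquad n\mathbb P[F^*]\le2\#F+\Lambda,$$

$$\Big|\sum_F(Y_i-t)-n\mathbb E[Y-t;F^*]\Big|\le\Lambda\Big(1+\Big(\sum_F(Y_i-t)^2\Big)^{1/2}\Big),$$

$$n\mathbb E[\psi(Y);F^*]\le2\sum_F\psi(Y_i)+\Lambda\sup_{[-R,R]}\psi ,$$

*for all $|t|\le R$ and all piecewise monotone $\psi\ge0$ with at most four pieces.*

**Proof.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Suppose that a class of events leaves at most $\mathcal S$ traces on any $2n$ points. Then, with probability at least $1-2/n$, the count $N'$ and the probability $P'$ of each event satisfy

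$$|N'-nP'|\le\sqrt{4\log(4n\mathcal S)\max(N',nP')}.\tag{2}$$

The events $F^*$ are defined by intervals in at most $K+1$ directions, so $\log\mathcal S=O(K\log(np))\le n^{o(1)}$. Their counts differ from $\#F$ by at most $Kq$. This gives the first line.

For the second line, integrate the first over the events $\{Y>t+u\}$ and $\{Y<t-u\}$, for $0<u<2R$. Each contains at most $\min(n,u^{-2}\sum_F(Y_i-t)^2)$ points of $F$, so the integration costs only logarithmic factors. For the third line, integrate over the level sets of $\psi$. In both cases we enlarge $\Lambda$. ∎

**Proof of Lemma 1.** Note that $N\ge S^2/E\ge n^{2\zeta}$. Write $O=O_h$, and let $\bar u$ be the mean response in $O$. Let $A^+$ be the child with the higher mean and put $O^+=O\cap A^+$. Let $\lambda$ and $\alpha$ be the fractions of the volume and of $O$ that $A^+$ receives.

We compare $A^+$ with the sides $F_0=A^+\setminus O$ and $F_1=A^+\cup O$. This is a block version of the exchange test of Hartigan and Wong (1979) for $k$-means. We have $\#A^+=(1-\alpha)\#F_0+\alpha\#F_1$. Technical Lemma 1 and the bound on $\varphi''$ give

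$$\sum_{O^+}(Y_i-\bar u)=T(A^+)-(1-\alpha)T(F_0)-\alpha T(F_1)\ge\alpha(1-\alpha)f^2S-2Rq.\tag{3}$$

Given $\mathbf X^{(h)}=z$, let $\nu_z(y)$ be the density of $Y$ on the event that the constraints of $A^*$ in the other directions hold. It is an integral of $g(y|\mathbf x)$ against a weight that does not depend on $z$. So the bounds (1) apply to $\nu_z/\nu_{z'}$. Averaging $\nu_z$ on each side of the cut gives, for every function $\psi$,

$$\big|\mathbb E[\psi(Y);O^{+*}]-\lambda\mathbb E[\psi(Y);O^*]\big|\le C\omega\lambda(1-\lambda)\,\mathbb E[|\psi(Y)|e^{|Y|};O^*].\tag{4}$$

We have $|\bar u-\mu|\le D/(fN)\le Q^2S/N$. Technical Lemma 2 then yields
$$n\mathbb E[e^{|Y|};O^*]\le3QN,\qquad n\mathbb E[|Y-\bar u|e^{|Y|};O^*]\le5Q^3S.$$
Apply (4) with $\psi=1$ and with $\psi(y)=y-\bar u$, and return to the sample by Technical Lemma 2. Since $\sum_O(Y_i-\bar u)=0$, we obtain for $\kappa_1$ small enough

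$$|\alpha-\lambda|\le\tfrac12\lambda(1-\lambda)+n^{-\zeta+o(1)},\qquad\sum_{O^+}(Y_i-\bar u)\le\tfrac14\lambda(1-\lambda)f^2S+n^{-\zeta+o(1)}S .$$

Now $\alpha(1-\alpha)\ge\lambda(1-\lambda)-|\alpha-\lambda|$. Comparison with (3) gives $\lambda(1-\lambda)\le n^{-\zeta+o(1)}$, and then $|\alpha-\lambda|\le n^{-\zeta+o(1)}$. ∎

### 4.2 Proof of Proposition 1

Define the constants
$$x_0=(c/12)^2,\qquad\theta=x_0/192,\qquad\beta=\theta/(1+\theta),$$
and take $K=\lceil q\log^3n\rceil$. In case (ii), take $\eta=1$.

Chernoff's bound gives $\mathbb P[\mathrm{Bin}(p,c)\le\eta'p]\le n^{-1-\eta/2}$ for some $\eta'>0$. Indeed, its exponent per coordinate tends to $\log(1/\rho)$ as $\eta'\to0$. Using also Chebyshev's inequality, we may assume, outside an event of polynomially small probability, that Technical Lemma 2 applies and that

$$\text{each observation has at least }\eta'p\text{ missing entries},\qquad\sum_{i=1}^ne^{3|Y_i|/\beta}\le Cn.\tag{5}$$

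Starting from the root $A_0$, let $A_{k+1}$ be the child of $A_k$ with the larger volume. We follow this path while $E>1/\log n$ and the depth is less than $K$. Define

$$\widetilde D=\min_t\sum_{i\in A}|Y_i-t|,\qquad\Psi=D^{1-\theta}\widetilde D^{\theta},\qquad\tau=2\tau_0/\eta' .$$

Then $D/2\le\widetilde D\le\Psi\le D$. We prove by induction that every step from a cell $A$ to its child $B$ on the path, with $x=1-N(B)/N(A)$, satisfies

$$E\le\tau\Gamma,\qquad\frac{\mathrm{Vol}(B)}{\mathrm{Vol}(A)}\ge1-n^{-\theta/6},\qquad x\le\frac12,\qquad\Psi(B)\le(1-x)^{1+\theta}\Psi(A).\tag{6}$$

Assume (6) for all the steps leading to $A$.

**Step 1: the cell has many points.** Since $D(A_0)\le Cn$, the cell $A$ and its ancestors satisfy

$$D\le CN(N/n)^\theta.\tag{7}$$

As $D\ge\sqrt E\ge(\log n)^{-1/2}$, it follows that $N\ge n^{\theta/2}$. In particular, $A$ is regular and is split.

In case (i) we have more. Distinct responses differ by at least $\delta_n$, so
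$$E=\frac1{2N}\sum_{i,j}(Y_i-Y_j)^2\ge\frac{\delta_nD}2.$$
Every earlier step has $S\sqrt{x(1-x)}\le D/2$ and $S^2\ge NE/\tau$. Hence $x\le\tau D/(\delta_nN)$. By (7) and H4, this is at most $n^{-\theta/10+o(1)}$ once $N\le n^{0.9}$. There are at most $K$ steps, so $N\ge n^{0.9}/3$ in case (i).

**Step 2: two useful directions are candidates.** By (5), a fraction at least $\eta'/2$ of the directions satisfy $\sum_{I_h}r_i^2\ge\eta'E/2$.

Next, put $\Omega(y)=\rho^{\#\{h:\,y\notin J_h\}}$ and
$$U=\{y\in[-R,R]:\Omega(y)\ge n^{-1-\theta/4}N\}.$$
By H2, $\mathbb P[A^*|Y=y]\le\Omega(y)$, so $n\mathbb P[A^*,Y\notin U]\le n^{-\theta/4}N$. A point of $U$ lies outside at most $p^\star(1+\theta/4-\log N/\log n)$ windows. By Step 1, this number is at most $(1-\theta/4)p/2$ in both cases.

The set $U$ is a finite union of intervals on which membership in each window is constant. A window containing the first and the last of these intervals contains $U$. Therefore at least $\theta p/4$ windows contain $U$. We call their directions *covering*.

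Both families of directions are determined before the candidates at $A$ are drawn. The probability that the candidates miss one of the families at some step is at most
$$2K\big(1-\min(\eta'/2,\theta/4)\big)^{\mathtt{mtry}}=o(1/\log n).$$
We exclude this event. Technical Lemma 1 then gives $E\le\tau\Gamma$, and so $S\ge n^{\theta/5}(1+\sqrt E)$. We fix a covering candidate $h^\star$.

**Step 3: the missing entries form a representative sample.** We write $\approx$ for equality up to $n^{-\gamma}N$ between counts, and up to $n^{-\gamma}S$ between sums of residuals, for some fixed $\gamma>0$. By Cauchy–Schwarz and $E\le\tau\Gamma$, a set of $\approx0$ points has $\sum|r_i|\approx0$. Also $D\le\sqrt\tau S$. We identify an interval $V$ with the set of points of $A$ whose response lies in $V$.

At $y\in J_h$, the parts of $A^*$ that are missing and observed in direction $h$ have densities
$$c\int_0^1\nu_z(y)\,dz\qquad\text{and}\qquad\rho\int_{A^{(h)}}\nu_z(y)\,dz.$$
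By (1), the two integrals agree up to a relative error $(1-\ell_h)G_0\le n^{-\theta/6+o(1)}$. Technical Lemma 2 therefore gives, for every $h$ and every interval $V$,

$$\#(I_h\cap V)\approx c\,\#(V\cap J_h),\qquad T(I_h\cap V)\approx c\,T(V\cap J_h).\tag{8}$$

In particular, $\#O_h\ge\rho N/2$ for every $h$. For $h=h^\star$, Step 2 allows us to omit $J_h$ in (8). Taking $V=\{r_i>0\}$ and using Technical Lemma 1, we find $cD/2\le(1/2+o(1))S$. In particular,

$$S\ge cD/2.\tag{9}$$

**Step 4: the box is almost preserved.** We check the assumptions of Lemma 1 with $Q$ depending only on $c$.

A descendant $A''$ of a cell $A'$ satisfies $|\mu(A'')-\mu(A')|\le D(A')/N(A'')$. Each earlier step keeps at least half of the points. So, by (7), the mean moves by at most $C2^{-j\theta}$ between the first cell with $N\le2^{-j}n$ and any later cell up to the first with $N\le2^{-j-1}n$. Summing over $j$ gives $|\mu|\le C$.

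At most $D$ points have $|r_i|>1$. Hölder's inequality, (5) and (7) give

$$\sum_{i\in A}e^{3|Y_i|}\le CN+CD^{1-\beta}n^\beta\le CN.\tag{10}$$

Let $V=\{r_i>1\}$ and $u=T(V)\ge\#V$. By (8) and Technical Lemma 1,
$$cu\approx T(I_{h^\star}\cap V)\le\sqrt{\Gamma u}+2Rq.$$
Thus either $u\le4\Gamma/c^2$ or $u\approx0$. In the first case, Cauchy–Schwarz and (10) give $\sum_Vr_ie^{|Y_i|}\le C\sqrt{\Gamma N}=CS$. In the second, this sum is at most $e^Ru=o(S)$. The lower tail is treated in the same way. By (9), the points with $|r_i|\le1$ contribute at most $CD\le CS$.

The assumptions of Lemma 1 therefore hold with $Q=Q(c)$ and $\zeta=\theta/5$. We define $\kappa=\kappa_1/Q^5$. The lemma shows that the sibling $B'$ of $B$ receives at most a fraction $n^{-\theta/6}$ of the volume and of the observed points.

**Step 5: the responses concentrate.** Let $x_1<x_0$ be the positive solution of $(c/3)\sqrt{x_1}=(1+2/\theta)x_1$. By symmetry, we may suppose that $T(B')>0$. Put $b=\sqrt{x(1-x)}$. Then $T(B')=Sb$, and $\mu(B)=\mu-d$ with $d=Sx/(Nb)$.

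Suppose first that $x\ge x_1$. Both children then have more than $q$ points, so the assignation is a threshold rule. By Step 4 and (8), there is an interval $V'$ with
$$xN\approx c\,\#V',\qquad Sb\approx c\,T(V')\le cD/2.$$
The side $I_{h^\star}\setminus V'$ has size $\approx(c-x)N$ and residual sum $\approx-Sb$. Technical Lemma 1 gives $x(1-x)\le(c-x)(1-c+x)+o(1)$, that is, $(2x-c)(1-c)\le o(1)$. This proves that $x\le1/2$ in all cases.

For every value of $x$,

$$D(B)=2\sum_{i\in B}(-r_i-d)_+\le2\sum_{i\in A}(-r_i-d)_+\le D.\tag{11}$$

Clearly $\widetilde D(B)\le\widetilde D$. Moreover, a median of $A$ lies within $\widetilde D/N$ of $\mu$. Using it as a center for $B$, and then (9), we get

$$\widetilde D(B)\le\widetilde D-Sb+x\widetilde D\le\Big(1+x-\frac c3\sqrt x\Big)\widetilde D.\tag{12}$$

When $x\ge x_1$ we can improve (11). Put
$$V=\{r_i<-d\},\qquad v=-cT(V)/S,\qquad x'=c\,\#V/N.$$
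Technical Lemma 1, applied to $I_{h^\star}\cap V$, gives $v^2\le x'(1-x')+o(1)$. Hence $x'\ge v^2+v^4-o(1)$. With $t=v/b$, the middle term of (11) yields

$$\frac{cD(B)}{2S}\le v-\frac xb\,x'\le b\,(t-xt^2-xb^2t^4)+o(1).$$

On the other hand, $cD/(2S)\ge b\max(t,1)-o(1)$, because $cD/(2S)\ge v$ and $Sb\le cD/2+o(S)$.

For $t\ge1$, we have $1-xt-xb^2t^3\le1-x-xb^2$. For $t\le1$, we have
$$1-x-(t-xt^2)=(1-t)(1-x-xt)\ge(1-t)^2/2,$$
and $(1-t)^2/2+xb^2t^4\ge xb^2/16$, as is seen by separating $t\le1/2$ from $t>1/2$. In both cases,

$$\frac{D(B)}D\le(1-x)\Big(1-\frac{x^2}{16}\Big)+o(1)\qquad\text{for }x\ge x_1.\tag{13}$$

The last inequality of (6) now follows in three ranges.

- If $x\ge x_0$, then $(1-x)^{3\theta}\ge1-x^2/32$. By (13), $D(B)/D\le(1-x)^{1+3\theta}$. It remains to note that $(1+3\theta)(1-\theta)\ge1+\theta$.
- If $x_1\le x<x_0$, then $D(B)/D\le1-x$ by (13). Also $\widetilde D(B)/\widetilde D\le1-3x\le(1-x)^3$ by (12).
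- If $x<x_1$, then $D(B)\le D$ by (11). Also $\widetilde D(B)/\widetilde D\le1-2x/\theta\le(1-x)^{2/\theta}$ by (12).

This completes the induction. Each step multiplies $E$ by at most $1-1/\tau$, and $E(A_0)\le nR^2$. The path therefore reaches $E\le1/\log n$ in $O(q\log^2n)<K$ steps. At that point it has lost a volume of at most $Kn^{-\theta/6}\le n^{-\theta/7}$. ∎

### 4.3 Proof of Proposition 2

Here constants may also depend on $m$, $\eta$ and $\xi$. Put $\pi=\rho^p$, so that $n\pi\ge n^\eta$ and $p=O(\log n)$. The number $K$, with $p\le K\le n^{o(1)}$, is chosen in Step 3.

There is $\Lambda_0=C\log^2n$, independent of $K$, such that the following holds with probability $1-O(1/n)$. For every box or difference of two boxes $F$,

$$N_{\mathcal C}(F)\le2n\pi\mathrm{Vol}(F)+\Lambda_0,\qquad n\pi\mathrm{Vol}(F)\le2N_{\mathcal C}(F)+\Lambda_0,\tag{14}$$

and, for every box $F$,

$$\Big|\sum_{\mathcal C\cap F}(Y_i-m(\mathbf X_i))\Big|\le\delta_nN_{\mathcal C}(F)+\sqrt{\Lambda_0N_{\mathcal C}(F)}.\tag{15}$$

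Indeed, (14) follows from (2). For (15), condition on the inputs and the indicators, and apply the Gaussian tail bound to the at most $(n+1)^{2p}$ traces of boxes. We also assume the event of Technical Lemma 2. A large cell has $N_{\mathcal C}\ge n^{\eta/2}/3$, so it is not final.

**Step 1: a lower bound for the criterion.** We claim that a large unsettled cell satisfies

$$D+N_{\mathcal C}\le S\log^3n.\tag{16}$$

By Technical Lemma 1, $D_{\mathcal I}\le p(S+4Rq)$. If $D_{\mathcal I}>N_{\mathcal C}/\log n$, this gives $N_{\mathcal C}\le C(S+4Rq)\log^2n$.

Otherwise $\Delta(m,A)>\xi$, so some $m_h$ varies by more than $\xi/s$ on $A^{(h)}$. Let $\bar m_h$ be its average there. Since $m_h$ is Lipschitz, $m_h-\bar m_h$ has constant sign and absolute value at least $\xi/(4s)$ on an interval of length at least $1/C$. Hence there is $z$ such that the integral of $m_h-\bar m_h$ over $A^{(h)}\cap[0,z)$ has absolute value at least $1/C$.

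Let $\lambda$ be the volume fraction to the left of $z$. Technical Lemma 2, additivity and $\delta_n\to0$ give

$$N_{\mathcal C}/C\le\big|T(\mathcal C\cap\{\mathbf X^{(h)}<z\})-\lambda T(\mathcal C)\big|\le S/2+2Rq+2D_{\mathcal I}.$$

The last inequality uses $T(\mathcal C)=-T(\mathcal I)$ and Technical Lemma 1 for the side $O_h\cap\{\mathbf X^{(h)}<z\}$.

In both cases $N_{\mathcal C}\le C(S+4Rq)\log^2n$, and this forces $4Rq\le S$. Since $D\le D_{\mathcal I}+2RN_{\mathcal C}$, (16) follows.

**Step 2: the cells of the query stay large.** Conditionally on the tree, the query enters each child with probability proportional to its volume. Let $W_h$ be the number of grid values in $J_h$. The two children share the window of their parent, so $W_h/\ell_h$ is a nonnegative supermartingale along the path of the query. By Doob's maximal inequality, outside an event of probability $p/\log^3n$, all the cells of the path satisfy
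$$W_h/\ell_h\le(2R/\delta_n+1)\log^3n\le n^{o(1)}\qquad\text{for all }h.$$

Thus, in each direction, either the window contains no possible response or $\ell_h\ge n^{-o(1)}$. By (1), $\mathbb P[A^*]\le n^{o(1)}\mathbb P[O_h^*]$. Again by (1), a fraction $\lambda$ of $A^{(h)}$ carries at least a fraction $\lambda/G_0$ of $\mathbb P[O_h^*]$.

Technical Lemma 2 now gives a number $G\le n^{o(1)}$, **independent of $K$**, with the following property. For every large regular cell on the path, and each child $B'$ with volume fraction $\lambda$,

$$N\le G\,\#O_h\ \text{ for all }h,\qquad\lambda N\le G\,(N(B')+\Lambda).\tag{17}$$

We may take $G\ge\log^8n$.

Put $\chi=\eta/(5s)$. We also exclude the event that, during its first $K$ steps, the query enters a child with volume fraction at most $n^{-\chi}$. This event has probability at most $Kn^{-\chi}$.

We show by induction that the cells of the path are large and regular, up to the first settled cell or up to depth $K$. Consider a large regular unsettled cell. By (16), it has $\Gamma>0$. Suppose that it is split in a direction $h$ with $h>s$ or $\ell_h\le n^{-\chi}$. Then $\omega\le Cn^{-\chi}$. By (16), $S\ge n^{\eta/2-o(1)}$ and $E\le2RD\le n^{o(1)}S$. Together with (17) and $e^R=n^{o(1)}$, this shows that Lemma 1 applies with $Q=n^{o(1)}$ and $\zeta=2\eta/9$.

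One child therefore has volume fraction at most $n^{-\eta/5}$, and the query enters the other. All such steps together keep at least half of the volume. The remaining steps are in directions $h\le s$ with $\ell_h>n^{-\chi}$. In each of these directions they keep, in total, a fraction at least $n^{-2\chi}$. The volume thus stays above $n^{-2s\chi}/2\ge n^{-\eta/2}$.

**Step 3: a settled cell is reached.** Consider a step from a large unsettled cell $A$ to $B$, with sibling $B'$. Put
$$\lambda=\frac{\mathrm{Vol}(B')}{\mathrm{Vol}(A)},\qquad N'=N(B'),\qquad j=N_{\mathcal C}(B'),\qquad\lambda_0=\frac1{100G^2}.$$
We distinguish three types of steps.

*Type 1: $N'\ge N/2$ or $\lambda\ge\lambda_0$.* Since the cells stay large, there are at most $C\lambda_0^{-1}\log n$ such steps.

*Type 2: $\sum_{\mathcal I\cap B'}r_i^2\ge\Gamma/8$.* Let $\mu_{\mathcal I}$ be the mean response in $\mathcal I$, and put $E_{\mathcal I}=\sum_{\mathcal I}(Y_i-\mu_{\mathcal I})^2$. Technical Lemma 1 gives
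$$E_{\mathcal I}+\#\mathcal I\,(\mu_{\mathcal I}-\mu)^2=\sum_{\mathcal I}r_i^2\le p\tau_0\Gamma .$$
Since $r_i^2\le2(Y_i-\mu_{\mathcal I})^2+2(\mu_{\mathcal I}-\mu)^2$, the child $B'$ carries more than a fraction $1/(17p\tau_0)$ of either $E_{\mathcal I}$ or $\#\mathcal I$. Both quantities are nonincreasing along the path, and the positive values of $E_{\mathcal I}$ lie in $[\delta_n^2/2,nR^2]$. There are therefore at most $Cp\tau_0\log n$ such steps.

Let $K_1\le n^{o(1)}$ be the sum of these two bounds. It does not depend on $K$, and we set $K=\lceil(K_1+1)(\Lambda_0+2)\rceil$.

*Type 3: all other steps.* Here
$$\Gamma\le\frac{2T(B')^2}{N'}\le\frac\Gamma2+\frac{4(2Rj)^2}{N'}.$$
Thus $j\ge1$ and, by (16),

$$N'/N\le G\,(j/N_{\mathcal C})^2.\tag{18}$$

By (14), $j\le5\lambda N_{\mathcal C}+\Lambda_0$, so $j/N_{\mathcal C}\le1/(10G^2)$. Then (17) and (18) give
$$\lambda N_{\mathcal C}\le G^2j^2/N_{\mathcal C}+G\Lambda\le j/10+G\Lambda.$$
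It follows that $j\le10G\Lambda+2\Lambda_0\le n^{o(1)}$.

Using (17) and (18) once more, with $N'\ge1$, we get $\lambda\le2G^2\Lambda j^2/N_{\mathcal C}^2$. Hence
$$n\pi\mathrm{Vol}(B')\le3\lambda N_{\mathcal C}\le n^{-\eta/2+o(1)}.$$

A run of at most $K$ consecutive steps of type 3 therefore removes a difference of two boxes with $n\pi\mathrm{Vol}\le1/2$. By (14), this set contains at most $\Lambda_0+1$ complete observations. Each step removes at least one, so the run has length at most $\Lambda_0+1$.

Altogether there are at most $K_1+(K_1+1)(\Lambda_0+1)<K$ steps before a settled cell is reached. The excluded events have total probability $O(\log^{-2}n)$. ∎

### 4.4 Proof of Theorem 1

Every prediction is bounded by $\max_i|Y_i|$, and $n\mathbb E[Y^2;|Y|>R]\to0$. Since $R^2=9\log n$, events of probability $o(1/\log n)$ contribute $o(1)$ to the squared errors. By Jensen's inequality, it is enough to treat a single tree.

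*Part (a).* Let $A$ be a large settled cell with no large settled ancestor. These cells are disjoint. Since $|T(\mathcal C)|\le D_{\mathcal I}\le N_{\mathcal C}/\log n$, inequality (15) gives $|\mu-m|\le\xi+o(1)$ on $A$.

For a final cell $B\subset A$, put $u_B=N(B)^{-1}\sum_{\mathcal I\cap B}|r_i|\le2R$, where the residuals are those of $A$. As $N(B)\ge q$ and $q/\Lambda_0\to\infty$, (15) gives
$$|m_n-m|\le2\xi+o(1)+u_B\qquad\text{on }B.$$
Moreover, $n\pi\mathrm{Vol}(B)\le3N(B)$ by (14). Hence

$$\sum_{B\subset A}\mathrm{Vol}(B)\,u_B^2\le\frac{6RD_{\mathcal I}}{n\pi}\le\frac{CR}{\log n}\mathrm{Vol}(A).$$

Summing over $A$ and using Proposition 2, we obtain $\limsup\mathbb E\|m_n-m\|^2\le C\xi^2$, with an absolute constant $C$. As $\xi$ is arbitrary, (a) follows.

*Part (b).* A stopped or pruned tree is a rooted subtree of the fully grown tree. Consider the cell given by Proposition 1. Either it lies within one final cell, or all the predictions inside it are within $(\log n)^{-1/2}$ of its mean. In both cases,

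$$\Big\|m_n-\int m_n\Big\|^2\le\frac1{\log n}+4R^2n^{-\theta/7}\to0 .$$

The lower bound on the risk follows because $m$ is at distance at least $\sqrt{\mathbb V[m(\mathbf X)]}$ from every constant. ∎

## 5 Comparison with Missing Incorporated in Attributes

MIA is the algorithm of Section 2 restricted to the two assignations that keep all of $I_h$ together. The next result shows that the collapse is caused by the larger search. Its proof adapts the total variation argument of Klusowski and Tian (2024). An additional step is needed because a complete query does not have the law of the training inputs.

**Theorem 2.** *Assume H1, H2, H3 and $\delta_n\to0$. Grow MIA trees with $\mathtt{mtry}=p$, $\mathtt{nodesize}\le n^{o(1)}$ and maximal depth $k_n$, where $k_n\to\infty$ and $k_n=o(\log n)$. Then the resulting forest satisfies $\mathbb E\|m_{M,n}-m\|^2\to0$.*

**Proof.** Let $Z$ be the vector of the $s$ relevant variables with its missing entries hidden, and put $\mu(Z)=\mathbb E[Y|Z]$. Let $\mathbb Q$ be the law of an input whose relevant entries are missing as in H2 and whose other entries are always observed.

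An MIA cell is a product set, each factor being an interval with or without the missing value. So $Z$ has the same conditional law in a cell under $\mathbb P$ and under $\mathbb Q$. Also $\mathbb Q[A]\le\rho^{-k_n}\mathbb P[A]$. The cells of the tree with $\mathbb P[A]<n^{-1/10}$ thus have total $\mathbb Q$-mass at most $2^{k_n+1}\rho^{-k_n}n^{-1/10}=n^{-1/10+o(1)}$, and can be neglected.

By (2), with probability $1-O(1/n)$, the counts and response sums of all possible cells of depth at most $k_n$ are within $n^{1/2+o(1)}$ of their expectations. So each remaining cell is split unless its depth is $k_n$, and its empirical mean is within $o(1)$ of $\mathbb E[Y|A]$. Its empirical criterion is uniformly within $o(1)$ of the theoretical criterion

$$L^\star(A,F)=\frac{\mathrm{Cov}(Y,\mathbf 1_F|A)^2}{\mathbb P[F|A]\,(1-\mathbb P[F|A])}.$$

Indeed, if a child has conditional probability below $n^{-1/10}$, both criteria are $o(1)$. This covers the inadmissible splits. For the other splits the claim follows from the bound on counts and sums.

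Up to an error $\delta_n$, the function $\mu(Z)$ is a constant plus a signed mixture of indicators of the sides $\{\mathbf M^{(j)}=0,\ \mathbf X^{(j)}<z\}$, with $j\le s$. The total mass of this mixture is bounded by a constant $V_m>0$. Taking covariances with $\mu(Z)$ gives
$$\mathbb V[\mu(Z)|A]\le V_m\max_F\sqrt{L^\star(A,F)}+o(1).$$

Let $v_k$ be the $\mathbb Q$-average of $\mathbb V[\mu(Z)|A]$ over the partition formed by the first $k$ levels of the tree. A split in a relevant direction reduces this variance by $L^\star$. A split in an irrelevant direction has $L^\star=0$ and leaves it unchanged. By Jensen's inequality,
$$v_k-v_{k+1}\ge v_k^2/V_m^2-o(1),$$
uniformly in $k<k_n$. The sequence $(v_k)$ is nonincreasing, so $v_{k_n}^2\le V_m^2v_0/k_n+o(1)\to0$.

Hence $\int(m_n-\mu(Z))^2\,d\mathbb Q\to0$. Under $\mathbb Q$, the input is complete with the fixed probability $\rho^s$. On this event it is uniform and $|\mu(Z)-m|\le\delta_n$. The exceptional events and the average over trees are handled as in Section 4.4. ∎

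For example, take $m(\mathbf x)=\kappa\sigma\mathbf x^{(1)}$, unrounded responses, $p=n$, $q_n=1$ and $\mathtt{mtry}=p$. With the same depth limit as in Theorem 2, the MIA forest is consistent, while the assignation forest becomes constant.

Our results leave some cases open. The constant $\kappa$ given by the proof is very small, and we do not know whether inconsistency extends to every signal strength. For unrounded responses we have proved only the collapse for $p\ge2p^\star$, and not the sharp threshold. Finally, the implementation in Gómez-Méndez and Joly (2021) places cuts only between observed values, and our proofs do not cover that variant.
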